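# The Price of Extrapolation in Reward-Directed Diffusion: Optimal Distribution Estimation and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward-directed diffusion model is asked for samples better than its training data, although its accuracy is known only on the training distribution. We determine how much accuracy this requires. For every data distribution and every prior over rewards, we identify a *coverage gap* $\Delta$. A model with error $\varepsilon$ yields the reward-conditioned distribution when $\varepsilon\ll e^{-\Delta}$, and no method can guarantee it when $\varepsilon\gg e^{-\Delta}$.

For a fixed reward, $e^{\Delta}$ is the usual distribution-shift coefficient. For a random reward it can be exponentially smaller. For random linear rewards and well-spread data on a $d$-dimensional subspace of a much larger space, we locate a sharp threshold, including its constant, at targets of order $(d\log(1/\varepsilon))^{1/4}$. These targets have probability $\exp(-\Theta(\sqrt{d\log(1/\varepsilon)}))$, whereas a fixed reward stops at probability $\varepsilon$. A pre-trained score reaches the threshold without retraining. We also bound the error of gradient guidance for nonlinear rewards using only quantities measured on unguided trajectories.

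## 1 Introduction

Generative models are used to propose molecules, images and policies that score higher than any available example. Yuan, Huang, Ni, Chen and Wang [1] formalized this task as sampling from $P(x\mid\hat y=a)$, where $\hat y$ is a predicted reward and $a$ is a target. Their bounds multiply the training error by a factor $\texttt{DistroShift}(a)$. They control this factor in a Gaussian model with a linear score and leave it abstract for neural networks.

There is a reason for this difficulty. A model with error $\varepsilon$ can be arbitrarily wrong on a set of probability $\varepsilon$, and that set can contain all the high-reward designs. It therefore appears that going beyond the data requires a rigid model class. However, this argument places the errors of the model *after* the reward is chosen. A general-purpose model is trained first and serves many rewards later. Both experiments of [1] in fact draw the reward at random. This leads to the following question.

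*How far beyond its training data can a model be directed when all we know is its in-distribution accuracy?*

**Our Approach.** We draw the reward from a prior and label each training sample with a reward function under which that sample meets the target. The top of any one reward is rare, but a typical sample is at the top of some reward. Extrapolation is therefore governed by how well these hindsight labels cover the prior. The best labeling rule solves a concave problem, whose solution also gives a matching lower bound.

**Contributions.**

1). We characterize the accuracy needed for reward-conditioned generation at every data distribution and every reward prior (Theorems 2 and 3). The number of unlabeled samples needed is $e^{\Delta}$, up to the complexity of the model class (Corollary 4).

2). For Gaussian process rewards, we bound $\Delta$ by the similarity of two independent samples (Theorem 5). Linear rewards reach targets of order $(d\log(1/\varepsilon))^{1/4}$, and homogeneous rewards of higher degree reach order $\sqrt d$. The data may be discrete or multimodal.

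3). In the latent subspace model, we find the threshold with its leading constant (Theorem 7). Above it, a negligible off-support error takes over the generated population.

4). We show that pre-trained diffusion models realize these guarantees for linear rewards. We also bound the error of gradient guidance for nonlinear rewards (Theorems 8 and 9).

To our knowledge, these are the first matching bounds for estimating a reward-conditioned distribution beyond the range of the data from in-distribution accuracy alone.

## 2 Related Work

**Guided Diffusions.** Moitra, Risteski and Rohatgi [2] sample linear tilts from exact scores. In [3] they describe the effect of score errors on alignment as largely open. Karczewski et al. [4] condition a generator on noisy features and observe that its posteriors are reward tilts. Section 5 uses their identity. They and McDonald and Bartlett [5] point out that tilting queries a network outside its training distribution. Dandapanthula and Boffi [6] study the bias of plug-in guidance.

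**Theory of Conditional Generation.** The guarantees of [1, 7, 8] at a prescribed target carry a distribution-shift factor. Extreme value methods extrapolate by assuming a tail structure [9]. Jalal et al. [10] prove that posterior sampling tolerates an inaccurate prior when the measurement is generated from the data. Our targets are atypical, and the main issue is the cost of reducing to that situation. For one fixed target, our threshold is analogous to the sample size required in importance sampling [11].

**Connection to Offline Bandits and RL.** Relabeling experience with tasks is well established in RL. The closest rule to ours is that of Eysenbach et al. [12], who sample tasks from an inverse-RL posterior. We choose the normalization differently and prove statistical optimality. Proposition 1 is the Kuhn–Tucker condition for log-optimal portfolios [13, Ch. 16]. Comparing a random instance with a planted one is the "quiet planting" idea of [14, 15]. Amplifying a second-moment bound by concentration is a classical device in spin glasses [16].

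## 3 Reward-Directed Generation with Hindsight Pseudo-Labels

**Notation.** The squared Hellinger distance is $h^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$. It satisfies $h^2\le \mathrm{TV}\le\sqrt2\,h$ and $2h^2\le\mathrm{KL}$. We write $\varphi_v$ for the density of $\mathsf N(0,v)$ and $\gamma$ for the standard Gaussian measure. The letters $c,C$ denote positive absolute constants.

### 3.1 Problem Setup

Unlabeled data follow a distribution $P$ on a known design space $\mathcal X$. A request $\theta\sim\pi$, independent of these data, specifies a bounded positive weight $w_\theta$ on $\mathcal X$. For any distribution $P$, define
$$Z_P(\theta)=\int w_\theta\,dP,\qquad P_\theta(dx)=\frac{w_\theta(x)P(dx)}{Z_P(\theta)}.$$
The main example is
$$w_\theta(x)=\varphi_{\nu^2}(a-f_\theta(x)),\tag{1}$$
where $f_\theta$ is a reward function. With $\hat y=f_\theta(x)+\mathsf N(0,\nu^2)$, the law $P_\theta$ is the target $P(x\mid \hat y=a)$ of [1], and $Z_P(\theta)$ is the density of $\hat y$ at $a$. Exponential weights give KL-regularized reward maximization.

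The error of a generator $\hat P=(\hat P_\theta)$ is
$$\mathrm{Err}(\hat P;P)=\mathbb E\,\mathrm{TV}(P_\theta,\hat P_\theta).$$
The expectation is over $\theta$ and any training data. A small error means that the whole conditional law is recovered for most rewards.

### 3.2 Meta Algorithm

Call a function $\zeta(\theta)>0$ *admissible* if
$$\mathbb E_\pi\big[w_\theta(x)/\zeta(\theta)\big]\le1\quad\text{for all }x\in\mathcal X.\tag{2}$$
This condition does not involve $P$.

> **Algorithm 1: Generation with hindsight pseudo-labels**
>
> 1. **Input:** unlabeled data $x_1,\dots,x_n$ and an admissible $\zeta$.
> 2. **Pseudo-labeling:** draw $\vartheta_j$ from the sub-probability measure $w_\theta(x_j)\zeta(\theta)^{-1}\pi(d\theta)$. With the remaining probability, discard $x_j$.
> 3. **Conditional score matching:** train a conditional diffusion model on the pairs $(x_j,\vartheta_j)$.
> 4. **Generation:** given the actual request $\theta$, run the model with condition $\theta$.

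Put $\Delta_\zeta(\theta)=\log(\zeta(\theta)/Z_P(\theta))$. The retained pairs have joint sub-probability law
$$e^{-\Delta_\zeta(\theta)}\,\pi(d\theta)\,P_\theta(dx).\tag{3}$$
Thus the conditional law being learned is exactly $P_\theta$. If the reward is fixed, only the target is random, and $\zeta$ is the density of the target, step 2 is the pseudo-labeling of [1].

### 3.3 Training of the Conditional Model

In view of (3), define the *in-distribution error* of $\hat P$ as
$$\mathbb E_\pi\big[e^{-\Delta_\zeta}\,h^2(P_\theta,\hat P_\theta)\big].$$
For the continuous-time backward SDE, Girsanov's theorem bounds $\mathrm{KL}(P_\theta\|\hat P_\theta)$ by the initialization error plus half the integrated squared score error [17]. The in-distribution error is therefore controlled by the excess population loss of step 3 and the initialization error. We assume nothing else about the network.

## 4 Main Theory

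### 4.1 The Coverage Gap Determines the Required Accuracy

**Assumption 1.** The space $\mathcal X$ is compact metric and has no isolated points. The weights are jointly measurable and continuous in $x$, and $\mathbb E_\pi\log(\max_x w_\theta/\min_x w_\theta)<\infty$.

**Proposition 1 (Optimal labeling).** *Under Assumption 1, some distribution $H^\star$ on $\mathcal X$ maximizes $\mathbb E_\pi\log(Z_H/\max_x w_\theta)$. The function $Z_\star=Z_{H^\star}$ is admissible and is unique $\pi$-almost surely. Conversely, $H$ is a maximizer whenever $Z_H$ is admissible.*

Define the **coverage gap**
$$\Delta(\theta)=\log\frac{Z_\star(\theta)}{Z_P(\theta)}.$$
It compares the data with the best dataset that could have been designed before seeing the reward. Every admissible $\zeta$ has $\mathbb E_\pi[Z_\star/\zeta]\le1$. Hence $\Delta\le\Delta_\zeta+\kappa$ with probability at least $1-e^{-\kappa}$.

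**Theorem 2 (Upper bound).** *Let $\zeta$ be admissible and $b\in\mathbb R$.*

*(a) If $\hat P$ has in-distribution error at most $\varepsilon$, then*
$$\mathrm{Err}(\hat P;P)\le\pi(\Delta_\zeta>b)+\sqrt{2\varepsilon e^b}.$$

*(b) If a distribution $Q$ on $\mathcal X$ has $h^2(P,Q)\le\varepsilon$, then $(Q_\theta)$ has in-distribution error at most $2\varepsilon$, and*
$$\mathbb E_\pi\mathrm{TV}(P_\theta,Q_\theta)\le\pi(\Delta_\zeta>b)+2\sqrt{\varepsilon e^b}.$$
*This inequality also holds with $\log(\zeta/Z_Q)$ in place of $\Delta_\zeta$.*

**Theorem 3 (Lower bound).** *Under Assumption 1, fix any $P$ and $\varepsilon\in(0,1)$. Suppose the true distribution is $P'=(1-\varepsilon)P+\varepsilon H$ with $H$ unknown. Every estimator that is given $P$, $\theta$ and $n\ge0$ samples from $P'$ satisfies*
$$\sup_H\mathrm{Err}(\hat P;P')\ge(1-\varepsilon)^n\,\mathbb E_\pi\frac{\varepsilon e^{\Delta}}{1+\varepsilon e^{\Delta}},$$
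*where $\Delta$ is the coverage gap of $P$.*

**Corollary 4 (Critical accuracy and sample size).** *Consider any sequence of problems satisfying Assumption 1, and let $\mathcal B_\varepsilon=\{P':h^2(P,P')\le\varepsilon\}$. Limits involving $\Delta$ are in probability.*

*(a) Suppose only the model $P$ is given. The minimax error over $\mathcal B_\varepsilon$ tends to $0$ if $\varepsilon e^\Delta\to0$, and to $1$ if $\varepsilon e^\Delta\to\infty$.*

*(b) Suppose $n$ samples are given and $P$ belongs to a finite class $\mathcal Q$. If $e^\Delta\log(2|\mathcal Q|)/n\to0$, an estimator that knows $\mathcal Q$ but not $P$ has vanishing error uniformly over $\mathcal B_{1/n}$. If $e^\Delta/n\to\infty$, the minimax error over $\mathcal B_{1/n}$ tends to $1$.*

**Implications and Discussions.**

1). If $\pi$ is a point mass, then $e^\Delta=\max_x w_\theta/Z_P$. This is the largest importance weight, the concentrability coefficient of offline bandits. The usual barrier to extrapolation is thus the one-reward case of the theory.

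2). The lower bound allows the estimator to see the reward before training. The upper bound is attained by a model trained without it.

3). By the last sentence of Theorem 2, the guarantee can in principle be certified from the learned model and its accuracy, with no structural assumption on $P$.

### 4.2 Provable Extrapolation for Gaussian Rewards

**Assumption 2.** The weights are given by (1), with $a\ge2$ and $0<\nu\le1$. The reward is $f_\theta(x)=\langle\theta,\psi(x)\rangle$ with $\theta\sim\gamma$ and a finite-dimensional feature map $\psi$. The kernel $k(x,x')=\langle\psi(x),\psi(x')\rangle$ satisfies $k(x,x)\le1$ on $\mathcal X$.

This includes any bounded network with a random linear head. After rescaling, it also includes a reward learned from noisy labels. Suppose $f^*=\langle\theta^*,\psi_0\rangle$ with $\theta^*\sim\gamma$, and the labels are $y=\Psi\theta^*+\mathsf N(0,\sigma^2I)$. Put $K=\Psi\Psi^\top+\sigma^2I$. The ridge predictor with penalty $\sigma^2$ is then $\langle\theta,\psi\rangle$, where $\theta=K^{-1/2}y\sim\gamma$ and $\psi=K^{-1/2}\Psi\psi_0$. It is the posterior mean, so generated samples have equal true and predicted rewards in expectation.

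Write
$$v(x)=k(x,x)+\nu^2,\qquad \bar p=\varphi_{1+\nu^2}(a),\qquad\lambda=\frac a{1+\nu^2}.$$
We have $\mathbb E_\gamma w_\theta(x)=\varphi_{v(x)}(a)\le\bar p$, because $\varphi_v(a)$ increases in $v$ for $v\le a^2$. The constant $\zeta=\bar p$ is therefore admissible. We denote its gap by
$$\bar\Delta=\log(\bar p/Z_P).$$
Step 2 of Algorithm 1 is now explicit. Keep $x$ with probability $\varphi_{v(x)}(a)/\bar p$ and label it by
$$\vartheta=g+\frac{a-\langle g,\psi(x)\rangle-\xi}{v(x)}\,\psi(x),\qquad g\sim\gamma,\quad\xi\sim\mathsf N(0,\nu^2).$$

Below, $q=k(x,x')$ for independent $x,x'\sim P$.

**Theorem 5 (Coverage from small overlaps).** *Under Assumption 2, suppose $P(k(x,x)\ge1-\delta)\ge1/2$ for some $\delta\in[0,1/2]$. Choose $\tau\ge a^2$ and put*
$$S=1+a^2\delta+\log\mathbb E\,e^{7\tau|q|}.$$
*If $\nu^2\ge S/\tau$, then $\gamma\big(\bar\Delta>C(S+\kappa)\big)\le e^{-\kappa}$ for all $\kappa>0$.*

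**Corollary 6.** *In the setting of Theorem 5, suppose $\mathbb Ee^{uq}\le e^{u^2/(2d)}$ for all real $u$. Let $\ell=\log(1/\varepsilon)\ge C$, $\delta\le\sqrt{\ell/d}$ and $\nu^2\ge C\sqrt{\ell/d}$. If*
$$a\le c\,(d\ell)^{1/4},$$
*then every generator with in-distribution error at most $\varepsilon$, for $\zeta=\bar p$, has $\mathrm{Err}\le3\varepsilon^c$.*

**Implications and Discussions.**

1). The overlap condition holds if $\mathbb Ee^{\langle u,\psi(x)\rangle}\le e^{\|u\|^2/(2d)}$ for all vectors $u$. This covers centered $d$-strongly log-concave feature laws and arbitrary mixtures of them, on any collection of subspaces.

2). Nonlinear rewards can extrapolate further. On the unit sphere, take $\psi(x)=x^{\otimes j}$ with $j\ge2$, and suppose $\mathbb Ee^{u\langle x,x'\rangle}\le e^{u^2/(2d)}$. For $\tau=d/28$ we get $\mathbb Ee^{7\tau|q|}\le(1-14\tau/d)^{-1/2}=\sqrt2$. Thus $S\le2$, and $\bar\Delta$ is bounded in probability whenever $a^2\le d/28$ and $\nu^2\ge56/d$. A small constant accuracy suffices for targets of probability $e^{-\Omega(d)}$.

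3). Distribution estimation gives reward improvement. Directly from (1),
$$P_\theta(|f_\theta-a|>2\nu a)\le(2/\nu)\,e^{\bar\Delta-3a^2/2}.$$
Up to this probability and the estimation error, a generated design lies in the support of $P$ and has reward at least $(1-2\nu)a$.

### 4.3 A Sharp Threshold on a Latent Subspace

Let $\mathcal X$ be the unit sphere of $\mathbb R^D$ and $\psi(x)=x$. As in [1], the data lie in a $d$-dimensional subspace. We call a sequence of distributions *well spread in dimension $d$* if
$$\log\mathbb Ee^{uq}\le(1+o(1))\frac{u^2}{2d}+O(1)\quad\text{for every real sequence }u=o(d).\tag{4}$$
Examples are the uniform laws on the latent sphere and on the latent hypercube. Both satisfy $\mathbb Ee^{uq}\le e^{u^2/(2d)}$.

**Theorem 7 (Exact asymptotics of the gap).** *Under Assumption 2, fix $\nu$ and let $d\to\infty$ with $D\ge2d$ and $a=o(\sqrt d)$. Put*
$$\Lambda=\frac{\lambda^4}4\Big(\frac1d-\frac1D\Big).$$
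*Every $P$ on the latent unit sphere satisfies $\Delta\ge(1-o(1))\Lambda-O_{\mathbb P}(1+\sqrt\Lambda)$. If $P$ is well spread in dimension $d$, then*
$$\Delta=(1+o(1))\Lambda+O_{\mathbb P}(1+\sqrt\Lambda).$$

**Implications and Discussions.**

1). Let $1\ll\ell=\log(1/\varepsilon)\ll d$. For well-spread data, Corollary 4 shows that the minimax error jumps from $0$ to $1$ as $a/a_\star$ crosses $1$, where
$$a_\star=(1+\nu^2)\left(\frac{4d\,\ell}{1-d/D}\right)^{1/4}.$$
No distribution on the latent sphere has a larger threshold in this regime.

2). If $D/d\to\infty$, the reward density at $a_\star$ is $\exp(-(1+\nu^2+o(1))\sqrt{d\ell})$. For a fixed reward, the critical density is of order $\varepsilon$.

3). The threshold marks the onset of off-support error. Let $U$ be uniform on $\mathcal X$. The proof shows that $Z_\star=Z_U$. The model $Q=(1-\varepsilon)P+\varepsilon U$ has error at most $\varepsilon$, and $Q_\theta$ puts mass $\varepsilon e^\Delta/(1-\varepsilon+\varepsilon e^\Delta)$ outside the subspace. Above $a_\star$ this mass tends to one. Below $a_\star$, the off-support mass tends to zero for *every* model with error $\varepsilon$.

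## 5 Extension to Pre-trained Diffusion Models

We keep Assumption 2 and now avoid training a conditional model. Define
$$L(\theta)=\int e^{\lambda f_\theta(x)-\lambda^2k(x,x)/2}P(dx),\qquad R_\theta(dx)=\frac{e^{\lambda f_\theta(x)-\lambda^2k(x,x)/2}}{L(\theta)}P(dx).$$
The observation $\lambda\psi(x)+g$ has law $L\gamma$, and $R_\theta$ is the posterior of $x$ when the observation equals $\theta$ (compare [4]).

> **Algorithm 2: Rejection from an approximate posterior**
>
> Draw at most $N$ independent proposals from an approximation $\hat R_\theta$ of $R_\theta$. Reject proposals outside $\mathcal X$, and accept the others with probability
> $$\mathrm{acc}_\theta(x)=\exp\Big(-\frac{(f_\theta(x)-\lambda)^2}{2\nu^2}-\frac{\lambda^2(1-k(x,x))}2\Big).$$
> Return the first accepted proposal, or the last proposal if none is accepted.

**Theorem 8.** *If $\mathbb E_\gamma[L\,h^2(R_\theta,\hat R_\theta)]\le\varepsilon$, then for every $b$, Algorithm 2 satisfies*
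$$\mathrm{Err}\le\gamma(\bar\Delta>b)+4\sqrt{\frac{\varepsilon e^b}\nu}+\frac{6e^b}{\nu N}.$$

**Linear Rewards.** Let $\psi(x)=x$, and let $p_t$ be the density of $x_t=e^{-t/2}x+\sqrt{1-e^{-t}}\,g$. At time $t_\lambda=\log(1+\lambda^{-2})$ we have $x_{t_\lambda}=(\lambda x+g)/\sqrt{1+\lambda^2}$. So we obtain $\hat R_\theta$ by starting the pre-trained backward SDE at time $t_\lambda$ from the rescaled reward vector $\theta/\sqrt{1+\lambda^2}$. The Girsanov bound of Section 3.3 gives the hypothesis of Theorem 8 with
$$\varepsilon=\frac14\int_0^{t_\lambda}\mathbb E\|\hat s(x_t,t)-\nabla\log p_t(x_t)\|^2dt.$$
This is the ordinary unconditional score error. For fixed $\nu$, taking $N=\lceil1/\varepsilon\rceil$ gives vanishing error throughout the range of Corollary 6, and up to $a_\star$ when $D/d\to\infty$. Rejection from unguided samples needs $e^{\Omega(a^2)}$ trials.

**Nonlinear Rewards.** Let $X$ be the exact backward process,
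$$dX_t=\big[X_t/2+\nabla\log p_{T-t}(X_t)\big]dt+dW_t,\qquad X_0\sim p_T,\quad X_T\sim P.$$
Let $J(x,t)$ approximate the Jacobian of $\mu(x,t)=\mathbb E[\psi(X_T)\mid X_t=x]$. Then $J^\top\theta$ approximates the gradient of the reward predicted from a noisy input, as in the image experiments of [1]. Let $\hat R_\theta$ be the terminal law of
$$d\hat X_t=\big[\hat X_t/2+\hat s(\hat X_t,T-t)+\lambda J(\hat X_t,t)^\top\theta\big]dt+d\hat W_t,\qquad\hat X_0\sim\gamma.\tag{5}$$
Along the *unguided* process, put
$$e_t=\hat s(X_t,T-t)-\nabla\log p_{T-t}(X_t),\quad J_t=J(X_t,t),\quad M=\int_0^TJ_t\,dW_t,\quad G=\int_0^TJ_tJ_t^\top dt.$$

**Theorem 9 (Guidance without a shift factor).** *Suppose $\hat s$ and $J$ are measurable with at most linear growth in $x$, uniformly in $t$, and $\mathbb E\int_0^T(\|e_t\|^2+\|J_t\|_F^2)\,dt<\infty$. Define*
$$\mathcal E=\mathrm{KL}(p_T\|\gamma)+\mathbb E\int_0^T\|e_t\|^2dt+\frac{\lambda^2}2\,\mathbb E\|\psi(X_T)-M\|^2+\lambda^4\,\mathbb E\|G\|_{\rm op}.$$
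*Then $\mathbb E_\gamma\mathrm{TV}(R_\theta,\hat R_\theta)\le\sqrt{2\mathcal E}$, and Theorem 8 applies with $\varepsilon=\mathcal E/2$. Moreover, if $P$ is $d$-strongly log-concave, $\psi$ is $1$-Lipschitz and $J=\nabla\mu$, then $\|G\|_{\rm op}\le1/d$.*

By Itô's formula and isometry, the expectation in the third term equals
$$\mathbb E\|\mu(X_0,0)\|^2+\mathbb E\int_0^T\|J_t-\nabla\mu(X_t,t)\|_F^2\,dt.$$
For centered features, the first three terms of $\mathcal E$ are therefore initialization and training errors. Only the last is a bias of guidance itself. In the log-concave case it vanishes for $a=o(d^{1/4})$, for every $1$-Lipschitz feature map.

## 6 Conclusion

The accuracy needed for reward-directed generation is set by the coverage gap. For random rewards, this gap can be far smaller than the rarity of the target suggests. A model that is accurate only in distribution can then recover conditional laws at reward levels that no training sample approaches.

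The results have limits. They hold for most rewards under a prior, and Theorem 3 shows that they cannot hold for every reward. The lower bound allows small unrestricted perturbations of the data, so an exactly specified parametric model may go further. We assume the in-distribution accuracy of trained networks and treat SDEs in continuous time. For singular data, Hellinger accuracy presupposes that the support has been matched. Finally, Section 4 is statistical, and we do not claim an efficient sampler for every reward prior.

## References

[1] H. Yuan, K. Huang, C. Ni, M. Chen, M. Wang. Reward-directed conditional diffusion: provable distribution estimation and reward improvement. arXiv:2307.07055, 2023.

[2] A. Moitra, A. Risteski, D. Rohatgi. Steering diffusion models with quadratic rewards: a fine-grained analysis. arXiv:2602.16570, 2026.

[3] A. Moitra, A. Risteski, D. Rohatgi. The tractability landscape of diffusion alignment: regularization, rewards, and computational primitives. arXiv:2605.11361, 2026.

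[4] R. Karczewski, P. Blohm, M. Heinonen, V. Garg. Reward tilting via semantic noising. arXiv:2611.29318, 2026.

[5] C. McDonald, P. Bartlett. Internal guidance as a sampling method for tilted diffusion models. arXiv:2610.29086, 2026.

[6] S. Dandapanthula, N. Boffi. Are we really tilting? The mechanics of reward guidance in flow and diffusion models. arXiv:2606.02884, 2026.

[7] Z. Li, H. Yuan, K. Huang, C. Ni, Y. Ye, M. Chen, M. Wang. Diffusion model for data-driven black-box optimization. arXiv:2403.13219, 2024.

[8] H. Fu, Z. Yang, M. Wang, M. Chen. Unveil conditional diffusion models with classifier-free guidance: a sharp statistical theory. arXiv:2403.11968, 2024.

[9] M. Gupta, A. Deo. An extreme value perspective on learning stress laws. arXiv:2607.10700, 2026.

[10] A. Jalal, S. Karmalkar, A. Dimakis, E. Price. Instance-optimal compressed sensing via posterior sampling. ICML, 2021.

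[11] S. Chatterjee, P. Diaconis. The sample size required in importance sampling. Ann. Appl. Probab., 2018.

[12] B. Eysenbach, X. Geng, S. Levine, R. Salakhutdinov. Rewriting history with inverse RL: hindsight inference for policy improvement. NeurIPS, 2020.

[13] T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[14] D. Achlioptas, A. Coja-Oghlan. Algorithmic barriers from phase transitions. FOCS, 2008.

[15] F. Krzakala, L. Zdeborová. Hiding quiet solutions in random constraint satisfaction problems. Phys. Rev. Lett., 2009.

[16] M. Talagrand. *Spin Glasses: A Challenge for Mathematicians*. Springer, 2003.

[17] S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, A. Zhang. Sampling is as easy as learning the score. ICLR, 2023.

[18] L. Birgé. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. Ann. Inst. H. Poincaré Probab. Statist., 2006.

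**Index of Appendices.** Appendix A proves the results of Section 4.1. Appendix B proves those of Sections 4.2 and 4.3. Appendix C proves those of Section 5.

## A Omitted Proofs in Section 4.1

**Lemma A.1.** *Let $P,Q$ be distributions and let $w\ge0$ be bounded. Put $Z=\int w\,dP$, $Z'=\int w\,dQ$ and $I=\int w(\sqrt{dP}-\sqrt{dQ})^2$. Then $(\sqrt Z-\sqrt{Z'})^2\le I$. If $Z,Z'>0$, then also*
$$\max(Z,Z')\,h^2(wP/Z,\;wQ/Z')\le I.$$

*Proof.* The vectors $\sqrt{w\,dP}$ and $\sqrt{w\,dQ}$ have squared norms $Z,Z'$ and squared distance $I$. The triangle inequality gives the first claim. The angle $\omega\in[0,\pi/2]$ between them satisfies $1-\cos\omega=h^2(wP/Z,wQ/Z')$. The second claim follows from $I\ge\max(Z,Z')\sin^2\omega$ and $\sin^2\omega\ge1-\cos\omega$. ∎

### A.1 Proof of Proposition 1

By dominated convergence, the objective is weakly continuous in $H$. It attains its maximum by compactness. Strict concavity of the logarithm gives uniqueness of $Z_\star$.

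Fix $x$ and put $r=w_\theta(x)/Z_\star(\theta)$. Comparing $H^\star$ with $(1-u)H^\star+u\delta_x$ gives
$$\mathbb E_\pi\big[u^{-1}\log(1+u(r-1))\big]\le0.$$
For $u\le1/2$ the integrand is at least $-2$. Fatou's lemma as $u\downarrow0$ yields $\mathbb E_\pi r\le1$, which is (2).

Conversely, if $Z_H$ is admissible, then every $H'$ satisfies $\mathbb E\log(Z_{H'}/Z_H)\le\log\mathbb E[Z_{H'}/Z_H]\le0$. ∎

### A.2 Proof of Theorem 2

For (a), we have $\mathbb E[h^2(P_\theta,\hat P_\theta)\mathbf 1\{\Delta_\zeta\le b\}]\le\varepsilon e^b$. On this event use $\mathrm{TV}\le\sqrt2h$ and Jensen's inequality. On its complement use $\mathrm{TV}\le1$.

For (b), Lemma A.1, Tonelli's theorem and (2) give
$$\mathbb E_\pi\Big[\frac{\max(Z_P,Z_Q)}\zeta\,h^2(P_\theta,Q_\theta)\Big]\le\int\mathbb E_\pi\Big[\frac{w_\theta}\zeta\Big](\sqrt{dP}-\sqrt{dQ})^2\le2\varepsilon.$$
Now argue as in (a), with either $Z_P$ or $Z_Q$. ∎

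### A.3 Proof of Theorem 3

Fix an integer $m$. Since $\mathcal X$ has no isolated points, there are distributions $H_1,\dots,H_m$ with disjoint finite supports $A_1,\dots,A_m$, each as close to $H^\star$ in the weak topology as we wish. To obtain them, take a finitely supported approximation of $H^\star$ and perturb its atoms.

Put $P^j=(1-\varepsilon)P+\varepsilon H_j$. Then
$$P^j_\theta(A_j)\ge\frac{\varepsilon Z_{H_j}}{Z_P+\varepsilon Z_{H_j}}.$$
With probability $(1-\varepsilon)^n$, all samples come from the component $P$. Let $\mathbb E_0$ denote expectation with data from $P^{\otimes n}$. Then
$$\mathrm{Err}(\hat P;P^j)\ge(1-\varepsilon)^n\,\mathbb E_0\big[P^j_\theta(A_j)-\hat P_\theta(A_j)\big].$$
Average over $j$ and use $\sum_j\hat P_\theta(A_j)\le1$. Letting each $H_j$ tend to $H^\star$, bounded convergence gives
$$\sup_H\mathrm{Err}\ge(1-\varepsilon)^n\Big(\mathbb E_\pi\frac{\varepsilon e^\Delta}{1+\varepsilon e^\Delta}-\frac1m\Big).$$
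Let $m\to\infty$. ∎

### A.4 Proof of Corollary 4

For the upper bound in (a), output $P_\theta$ and use Theorem 2(b) with $\zeta=Z_\star$. Take $e^b=\eta/\varepsilon$ and let $\eta\to0$ slowly. The lower bound is Theorem 3 with $n=0$, since its alternatives lie in $\mathcal B_\varepsilon$.

For (b) we use the following result of [18]. For every finite class $\mathcal Q$, there is an estimator $\hat Q\in\mathcal Q$ such that, for every sampling law $P'$,
$$\mathbb E\,h^2(P',\hat Q)\le C\Big(\min_{Q\in\mathcal Q}h^2(P',Q)+\frac{\log(2|\mathcal Q|)}n\Big).$$
For $P'\in\mathcal B_{1/n}$, both $h^2(P,P')$ and $\mathbb Eh^2(P,\hat Q)$ are thus $O(\log(2|\mathcal Q|)/n)$. Apply Theorem 2(b) to each pair and use the triangle inequality.

For the lower bound, take $\varepsilon=\eta/n$ in Theorem 3 and let $\eta\to0$ slowly. ∎

## B Omitted Proofs in Sections 4.2 and 4.3

Throughout, $F(\theta)=Z_P(\theta)/\bar p=e^{-\bar\Delta(\theta)}$.

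### B.1 Supporting Lemmas

Fix $x,x'$ and write $v=v(x)$, $v'=v(x')$ and $\rho=q/\sqrt{vv'}$. The expectation $\mathbb E_\gamma[w_\theta(x)w_\theta(x')]$ is the density at $(a,a)$ of a centered Gaussian pair with variances $v,v'$ and covariance $q$. With $y=a/\sqrt v$ and $y'=a/\sqrt{v'}$, it equals
$$\frac{\varphi_v(a)\varphi_{v'}(a)}{\sqrt{1-\rho^2}}\exp\frac{2\rho yy'-\rho^2(y^2+y'^2)}{2(1-\rho^2)}.$$
Since $y^2+y'^2\ge2yy'$ and $\rho/(1+\rho)\le\rho$,
$$\mathbb E_\gamma[w_\theta(x)w_\theta(x')]\le\frac{\varphi_v(a)\varphi_{v'}(a)}{\sqrt{1-\rho^2}}\exp\frac{a^2q}{vv'}.\tag{6}$$
Also $\rho^2\le1/(1+\nu^2)$. Hence $1-\rho^2\ge\nu^2/2$ and $(1-\rho^2)^{-1/2}\le e^{\rho^2/\nu^2}$. If $v,v'\ge1/2$ and $\tau\ge\max(a^2,\nu^{-2})$, then $\rho^2\le2|q|$, and (6) gives
$$\mathbb E_\gamma[w_\theta(x)w_\theta(x')]\le\bar p^2e^{6\tau|q|}.\tag{7}$$

The next lemma turns a lower bound on $F$ that holds with small probability into one that holds with high probability.

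**Lemma B.1 (Amplification).** *Let $k(x,x)\ge1/2$ hold $P$-almost surely. Suppose $\tau\ge a^2$, $S\ge1$, $\nu^2\ge S/\tau$ and $\mathbb Ee^{7\tau|q|}\le4e^S$. Suppose also that $\gamma(F\ge e^{-b})\ge p$, where $b\le10S$ and $\log(1/p)\le10S$. Then, with probability at least $1-e^{-\kappa}$,*
$$-\log F\le b+C(\sqrt S\,r+r^2),\qquad r^2=\log(2/p)+\kappa.$$

*Proof.* **Step 1: a set of good rewards.** Define the standardized residual
$$z_\theta(x)=\frac{a-f_\theta(x)-a\nu^2/v(x)}\nu.$$
For fixed $x$, under the law proportional to $w_\theta(x)\gamma(d\theta)$, it is a centered Gaussian with variance $k(x,x)/v(x)\le1$. Put
$$Y_1=\bar p^{-2}\,\mathbb E_{x,x'}\big[w_\theta(x)w_\theta(x')e^{\tau|q|}\big],\qquad Y_2=\bar p^{-1}\,\mathbb E_x\big[w_\theta(x)e^{z_\theta(x)^2/4}\big].$$
Then $\mathbb E_\gamma Y_1\le4e^S$ by (7), and $\mathbb E_\gamma Y_2\le\sqrt2$. By Markov's inequality, the set
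$$\mathcal G=\{F\ge e^{-b},\ Y_1\le16e^S/p,\ Y_2\le8/p\}$$
has measure at least $p/2$.

**Step 2: moments at a good reward.** Fix $\theta\in\mathcal G$, and let $\mathbb E_\theta$ denote expectation over independent draws from $P_\theta$. We have
$$\mathbb E_\theta e^{\tau|q|}=Y_1/F^2\le e^{34S},\qquad\mathbb E_\theta e^{z_\theta^2/4}=Y_2/F\le e^{23S}.$$
The first bound gives $\mathbb E_\theta(\tau|q|-34S)_+^2\le2$, so $(\mathbb E_\theta q^2)^{1/2}\le36S/\tau$. The second gives $\mathbb E_\theta z_\theta^2\le92S$ by Jensen's inequality. Since $\|\mathbb E_\theta\psi\psi^\top\|_F^2=\mathbb E_\theta q^2$, every vector $u$ satisfies
$$\mathbb E_\theta\langle u,\psi\rangle^2\le36S\|u\|^2/\tau.$$

**Step 3: perturbing the reward.** Note that $|a-f_\theta|\le2a\nu^2+\nu|z_\theta|$. Jensen's inequality and Cauchy–Schwarz give
$$\begin{aligned}\log\frac{F(\theta+u)}{F(\theta)}&\ge\nu^{-2}\,\mathbb E_\theta\Big[(a-f_\theta)\langle u,\psi\rangle-\tfrac12\langle u,\psi\rangle^2\Big]\\&\ge-\Big(2a+\frac{\sqrt{92S}}\nu\Big)6\sqrt{\frac S\tau}\,\|u\|-\frac{18S}{\tau\nu^2}\|u\|^2\\&\ge-70\sqrt S\,\|u\|-18\|u\|^2.\end{aligned}$$
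The last line uses $a^2\le\tau$ and $S/\tau\le\nu^2$.

**Step 4: concentration.** The distance to $\mathcal G$ is $1$-Lipschitz and vanishes with probability at least $p/2$. By Gaussian concentration, its mean is at most $\sqrt{2\log(2/p)}$. It is therefore at most $\sqrt{2\log(2/p)}+\sqrt{2\kappa}\le2r$ with probability at least $1-e^{-\kappa}$. Step 3 completes the proof. ∎

**Lemma B.2.** *Fix $\nu$ and let $m\to\infty$ with $2\le a=o(\sqrt m)$. Let $\psi(x)=x$, let $P$ be supported on the unit sphere of an $m$-dimensional subspace, and put $B=\lambda^4/m$. Then*
$$\log F\le-B/4+o(B)+O_{\mathbb P}(1+\sqrt B).$$
*If $P$ is well spread in dimension $m$, the matching lower bound holds.*

*Proof.* Only the projection of $\theta$ onto the subspace matters, so take $\theta\sim\mathsf N(0,I_m)$. The main fluctuation of $F$ comes from $\|\theta\|$. We remove it by setting
$$\beta=\lambda^2/m=o(1),\qquad V=F\,e^{-\beta(\|\theta\|^2-m)/2}.$$
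For $j=1,2$, let $\sigma_j^2=1/(1+j\beta)$ and $v_j=\sigma_j^2+\nu^2$. A change of Gaussian measure gives
$$\mathbb E_\gamma V^j=e^{j\beta m/2}(1+j\beta)^{-m/2}\;\mathbb E_{\theta\sim\mathsf N(0,\sigma_j^2I)}F^j.$$
Since $B=\beta^2m=\beta\lambda^2$, Taylor expansion gives
$$\log\big[e^{j\beta m/2}(1+j\beta)^{-m/2}\big]=\frac{j^2B}4+O(\beta B),\qquad\log\frac{\varphi_{v_j}(a)}{\bar p}=-\frac{jB}2+O(\beta+\beta B).$$

**First moment.** Under $\mathsf N(0,\sigma_1^2I)$, the mean of $F$ is $\varphi_{v_1}(a)/\bar p$. Hence
$$\log\mathbb EV=-B/4+o(1+B).$$
Markov's inequality and $\beta(\|\theta\|^2-m)=O_{\mathbb P}(\sqrt B)$ prove the upper bound.

**Second moment.** Apply (6) to the features $\sigma_2x$. The factor $(1-\rho^2)^{-1/2}$ is at most $\sqrt2/\nu$. The coefficient of $\langle x,x'\rangle$ in the exponent is $a^2\sigma_2^2/v_2^2=(1+o(1))\lambda^2=o(m)$. By (4),
$$\log\mathbb EV^2\le B-2B+B/2+o(B)+O(1)=2\log\mathbb EV+o(B)+O(1).$$
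The Paley–Zygmund inequality gives $\gamma(V\ge\mathbb EV/2)\ge2p$ for some $p$ with $\log(1/p)=o(B)+O(1)$. The chi-square lower tail gives $\gamma(\|\theta\|^2<m-2\sqrt{m\log(1/p)})\le p$. Therefore $\gamma(F\ge e^{-b})\ge p$ for some
$$b=B/4+o(B)+O(1+\sqrt B).$$

**Amplification.** Take $\tau=\max(a^2,\sqrt m)=o(m)$ and $S=K_0(1+B)$. By (4) at $u=\pm7\tau$, a large enough constant $K_0$ ensures $\mathbb Ee^{7\tau|q|}\le4e^S$, $b\le10S$ and $\log(1/p)\le10S$. Also $S/\tau\to0$, so $\nu^2\ge S/\tau$ eventually. Lemma B.1 applies. For each fixed $\kappa$, its correction term is $o(B)+O(1+\sqrt B)$. This proves the lower bound. ∎

### B.2 Proof of Theorem 5

Let $P'$ be $P$ conditioned on $\{k(x,x)\ge1-\delta\}$, and put $F'=Z_{P'}/\bar p$. Then $F\ge F'/2$, and under $P'\otimes P'$ we have $\mathbb Ee^{7\tau|q|}\le4e^S$.

For $P'$-almost every $x$, we have $v(x)\ge1/2$ and $0\le1+\nu^2-v(x)\le\delta$. It follows that $\varphi_{v(x)}(a)/\bar p\ge e^{-a^2\delta}$, so $\mathbb EF'\ge e^{-S}$. By (7), $\mathbb EF'^2\le4e^S$. The Paley–Zygmund inequality gives
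$$\gamma(F'\ge e^{-2S})\ge\gamma(F'\ge\mathbb EF'/2)\ge e^{-3S}/16\ge e^{-6S}.$$
Apply Lemma B.1 to $P'$ with $b=2S$ and $p=e^{-6S}$. ∎

### B.3 Proof of Corollary 6

Take $\tau=c_1\sqrt{d\ell}$ for a small constant $c_1\le1/4$. Suppose $a^2\le\tau$ and $\ell\ge1/c_1$. Then
$$S\le1+c_1\ell+\log2+49c_1^2\ell/2\le28c_1\ell.$$
In particular, $S/\tau\le28\sqrt{\ell/d}\le\nu^2$. For $c_1$ small enough, Theorem 5 with $\kappa=c_1\ell$ gives $\gamma(\bar\Delta>\ell/2)\le\varepsilon^{c_1}$. Theorem 2(a) then yields $\mathrm{Err}\le\varepsilon^{c_1}+\sqrt2\,\varepsilon^{1/4}$. Take $c=c_1$. ∎

### B.4 Proof of Theorem 7

By rotation invariance, $\mathbb E_\gamma[w_\theta(x)/Z_U(\theta)]$ does not depend on $x\in\mathcal X$. Its average over $x\sim U$ is $1$. So $Z_U$ is admissible, and Proposition 1 gives $Z_\star=Z_U$. Consequently,
$$\Delta=\log(Z_U/\bar p)-\log(Z_P/\bar p).$$
The law $U$ is well spread in dimension $D$. Apply Lemma B.2 to $U$ with $m=D$ and to $P$ with $m=d$. The error terms have the stated form because $\lambda^4/D\le\lambda^4/d\le8\Lambda$. ∎

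## C Omitted Proofs in Section 5

### C.1 Proof of Theorem 8

Put $c_\nu=\nu/\sqrt{1+\nu^2}\ge\nu/\sqrt2$. Completing the square gives
$$e^{\lambda f_\theta(x)-\lambda^2k(x,x)/2}\,\mathrm{acc}_\theta(x)=c_\nu\,w_\theta(x)/\bar p.$$
Thus an accepted draw from $R_\theta$ has law $P_\theta$, and its acceptance probability is $\alpha=c_\nu e^{-\bar\Delta}/L$.

Fix $\theta$ and write $\eta=h^2(R_\theta,\hat R_\theta)$. We claim that the output is within total variation distance
$$\sqrt{8\eta/\alpha}+4/(N\alpha)\tag{8}$$
of $P_\theta$. This is trivial if $8\eta\ge\alpha$. Otherwise, apply Lemma A.1 with weight $\mathrm{acc}_\theta\le1$, so that $I\le2\eta$.

The first part of the lemma shows that the acceptance probability under $\hat R_\theta$ is at least $\alpha/4$. All $N$ trials therefore fail with probability at most $4/(N\alpha)$. The second part shows that an accepted draw is within distance $\sqrt{4\eta/\alpha}$ of $P_\theta$. This proves (8).

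On $\{\bar\Delta\le b\}$ we have $1/\alpha\le\sqrt2\,e^bL/\nu$. Average (8) over this event, using $\mathbb E_\gamma L=1$, $\mathbb E_\gamma[L\eta]\le\varepsilon$ and Jensen's inequality. ∎

### C.2 Proof of Theorem 9

We compare two joint laws of a reward and a path.

- Under $\mathbf A$, draw $\theta\sim\gamma$ and then a path from (5), whose law is $\hat{\mathbf P}_\theta$.
- Under $\mathbf B$, draw an exact unguided path $X$, whose law is $\mathbf P$. Then set $\theta=\lambda\psi+g$, where $\psi=\psi(X_T)$ and $g\sim\gamma$ is independent.

The density of $\mathbf B$ with respect to $\gamma\otimes\mathbf P$ is $e^{\lambda\langle\theta,\psi\rangle-\lambda^2\|\psi\|^2/2}$. By the growth assumption, (5) has a unique weak solution. Girsanov's theorem gives, $\mathbf P$-almost surely,
$$\log\frac{d\mathbf P}{d\hat{\mathbf P}_\theta}=\log\frac{dp_T}{d\gamma}(X_0)-\int_0^Te_t\cdot dW_t-\lambda\langle\theta,M\rangle+\frac12\int_0^T\|e_t+\lambda J_t^\top\theta\|^2dt.$$
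The right side is a quadratic polynomial in $\theta$ whose coefficients depend only on the path. We may therefore substitute $\theta=\lambda\psi+g$ without forming an anticipating stochastic integral.

Average first over $g$ and then over the path. Using $\mathbb E\int\|J_t\|_F^2dt=\mathbb E\|M\|^2$, we obtain the identity
$$\begin{aligned}\mathrm{KL}(\mathbf B\|\mathbf A)={}&\mathrm{KL}(p_T\|\gamma)+\frac{\lambda^2}2\,\mathbb E\big[\|\psi\|^2-2\langle\psi,M\rangle+\|M\|^2\big]\\&+\frac12\,\mathbb E\int_0^T\|e_t+\lambda^2J_t^\top\psi\|^2dt.\end{aligned}$$
The last term is at most $\mathbb E\int\|e_t\|^2dt+\lambda^4\mathbb E[\psi^\top G\psi]$. Since $\|\psi\|\le1$, we get $\mathrm{KL}(\mathbf B\|\mathbf A)\le\mathcal E$.

Under $\mathbf B$, the reward has law $L\gamma$, and the endpoint given $\theta$ has law $R_\theta$. The chain rule and data processing give
$$\mathrm{KL}(L\gamma\|\gamma)+\mathbb E_\gamma\big[L\,\mathrm{KL}(R_\theta\|\hat R_\theta)\big]\le\mathcal E.$$
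This verifies the hypothesis of Theorem 8 with $\varepsilon=\mathcal E/2$. By the triangle and Pinsker inequalities,
$$\mathbb E_\gamma\mathrm{TV}(R_\theta,\hat R_\theta)\le\mathrm{TV}(\gamma,L\gamma)+\mathrm{TV}(\mathbf B,\mathbf A)\le\sqrt{2\mathcal E}.$$

For the last assertion, let $u=T-t$ and $r=1/(e^u-1)$. Differentiating Bayes' formula gives
$$\nabla\mu(X_t,t)=\frac{e^{-u/2}}{1-e^{-u}}\,\mathrm{Cov}\big(\psi(X_T),X_T\mid X_t\big).$$
The square of the prefactor is $|dr/du|$. The conditional law of $X_T$ is $(d+r)$-strongly log-concave. By the Brascamp–Lieb inequality, every $1$-Lipschitz function has variance at most $1/(d+r)$ under this law. By Cauchy–Schwarz, the covariance matrix above has operator norm at most $1/(d+r)$. Therefore
$$\|G\|_{\rm op}\le\int_0^\infty\frac{dr}{(d+r)^2}=\frac1d.\qquad∎$$
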